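# Accelerating Parallel Federated Learning via Asymmetric Mixing: One Static Matrix Is Nearly Optimal on Robust Overlays

Claude

*Autonomous unpublished manuscript*

***Abstract*—In parallel federated learning (PFL), $M$ parameter servers (PSes) mix their models over an overlay network. The standard design uses one symmetric mixing matrix, which can be quadratically slower than a time-varying schedule. We prove that on robust overlays this loss can be removed without time variation, momentum or extra state. Suppose that, after contracting connected groups of at most $s$ PSes, the overlay has a $k$-connected spanning subgraph of maximum degree at most $rk$, where $k\ge C\log M$. Then one static asymmetric matrix has consensus time within a factor $(rs\log M)^{O(1)}$ of every schedule of nonnegative doubly stochastic matrices. Up to this factor, both optima equal the inverse of the best conductance that the overlay supports. Thus, for polylogarithmic $r$ and $s$, the speed-up of lifted Markov chains is available without lifting. The result covers all regular $C\log M$-connected overlays and many overlays of bounded degree. It is an existence result. When $s=1$, $k\ge C\log^5M$ and the subgraph is given, we also compute such a matrix in randomized polynomial time. Lastly, we derive the resulting convergence rate and communication cost of P-FedAvg.**

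***Index Terms*—Parallel federated learning, mixing matrix, nonreversible Markov chain, conductance, vertex connectivity.**

## I. Introduction

A single PS limits the scale of federated learning. Liu *et al.* [1] therefore proposed P-FedAvg, in which each of several PSes aggregates its own clients and then averages with neighboring PSes. The price of this parallelism is the time that the PSes need to agree. Their analysis optimizes a symmetric mixing matrix and compares overlays by convergence, traffic and robustness. It sets aside asymmetric weights and leaves dynamic topologies for future work.

These restrictions can be expensive. Symmetric averaging spreads information by diffusion, so on a lattice it needs about $N^2$ rounds to cover distance $N$. A schedule that changes its weights in each round can carry information in a definite direction. Three questions arise: *1) How fast can a static matrix be if it need not be symmetric? 2) How much more can a dynamic topology gain? 3) Does the robustness of an overlay have any bearing on its speed?*

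We show that the third question is the key to the other two. Let $\Phi$ be the largest conductance of a mixing matrix on the overlay. Every nonnegative doubly stochastic schedule needs $\Omega(1/\Phi)$ rounds to halve the disagreement, and the best symmetric static matrix may need about $1/\Phi^2$. Our main theorem gives a static matrix that needs only $(rs\log M)^{O(1)}/\Phi$ rounds on every overlay that is robust in the sense stated in the abstract. For a regular $C\log M$-connected overlay, the loss is polylogarithmic. No lattice structure or symmetry is assumed.

The difficulty is that a PS stores one model. When two directed streams meet at a PS, they are averaged and lose their directions. Lifted Markov chains avoid this by storing several states per node. We use connectivity to keep the streams on disjoint sets of PSes. Two disjoint layers of the overlay host a subdivided expander, and two more connect it to all remaining PSes.

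Sec. II reviews related work and Sec. III presents the model and the design. Sec. IV states and proves the convergence results. Sec. V treats communication cost, Sec. VI studies specific overlays, and Sec. VII concludes.

## II. Related Work

### A. Parallel and Decentralized Learning

The best symmetric weights solve a semidefinite program [2], [3], which is the design used in [1]. Time-varying topologies are studied in [4], [5], and our learning bound follows the standard multi-round analysis of [4]. Chebyshev acceleration [6] uses memory and signed coefficients. It lies outside the class considered here, and our lower bound does not apply to it.

### B. Fastest Mixing and Lifted Chains

Olesker-Taylor and Zanetti [7] bound the fastest reversible chain in terms of vertex expansion, with an unavoidable quadratic gap. They also give very fast time-inhomogeneous chains, whose matrices need not be doubly stochastic.

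Diaconis, Holmes and Neal [8] showed that enlarging the state space can remove diffusive behavior. Chen, Lovász and Pak [9] proved that such lifts reach the conductance bound up to logarithmic factors, and Jung, Shah and Shin [10] applied lifts to averaging. Without lifting, the earlier results that we know concern particular graphs. Nonreversibility does not improve the order of the mixing time on a ring [11], but it does on a ring with added links [12]. It also speeds up empirical averages on tori [13].

### C. Disjoint Routing in Well-Connected Graphs

The cut-matching game [14], [15] builds an expander from single-commodity flows. Rao and Zhou [16] split a graph of polylogarithmic edge connectivity at random and play one round in each part. Our efficient construction adapts their idea to nodes. Chekuri and Chuzhoy introduced path-of-sets systems [17] and played one round in each of their sets [18]. We also use the sampling theorems of [19], cut counting in the style of Karger [20], and a discrete form of Wei's resolvent argument [21].

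Our contribution is to reach the conductance bound with an ordinary doubly stochastic matrix on the original nodes, for a general class of overlays.

## III. Design of the Static Mixing Matrix

### A. System Model

The overlay is a connected undirected graph $\mathcal G$ on $M\ge2$ PSes. PS $i$ serves $N_i$ clients, and each such client $j$ has weight $q_j=1/(MN_i)$. The objective is $f=\sum_jq_jf_j$. We consider P-FedAvg with full participation. In each round:

1. Every client takes $E$ stochastic gradient steps from the model of its PS.
2. Every PS $i$ averages the models of its clients to obtain $\mathbf v_i$.
3. Every PS $i$ sets its model to $\sum_{i'}W_{ii'}\mathbf v_{i'}$.

Only the choice of $W$ is new.

### B. Communication Topology and Mixing Matrix

A *mixing matrix* is a nonnegative doubly stochastic matrix whose off-diagonal entries are supported on the edges of $\mathcal G$. A *schedule* is a sequence $W_1,W_2,\dots$ of mixing matrices. With $J=\mathbf 1\mathbf 1^T/M$, its *consensus time* is the least $t$ such that
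$$\|W_{u+t}\cdots W_{u+1}-J\|_2\le\tfrac12\quad\text{for all }u\ge0.$$
We write $\tau(W)$ for the consensus time of a constant schedule. Let $\tau_{\rm dyn}\le\tau_{\rm st}\le\tau_{\rm sym}$ be the optimal consensus times over schedules, static matrices and symmetric static matrices.

For symmetric $W$ we have $\tau(W)=\Theta(1/p)$, where $p=1-\|W-J\|_2^2$ is the parameter of [1]. Symmetrizing a matrix never decreases $p$, so the benefit of asymmetry appears only over several rounds.

### C. Outline of the Construction

We regard $W$ as a Markov chain, and its off-diagonal entries as a circulation. The circulation has four disjoint parts:

- a *core*, which is an expander whose edges are replaced by one-way paths;
- *reservoirs*, which have very small throughput;
- an *inward layer*, which carries flow from the reservoirs to the core;
- an *outward layer*, which carries flow back.

A passage through any part takes about $1/\Phi$ steps at most. The core randomizes the position of the chain, and the long random waits in reservoirs prevent periodic behavior.

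## IV. Convergence Analysis

### A. Notation and Definition

Logarithms are natural, and $c,C$ denote positive absolute constants. Connectivity means vertex connectivity. For a node set $S$, let $\partial S$ be the set of edges leaving it. The *expansion* of a graph is the minimum of $|\partial S|/|S|$ over nonempty sets containing at most half of the nodes.

Write $Q(S,S')=\sum_{u\in S,v\in S'}Q_{uv}$ and define
$$\Phi=\max_Q\ \min_{0<|S|\le M/2}\frac{Q(S,S^c)}{|S|},$$
where $Q$ ranges over symmetric mixing matrices. If $\mathcal G$ has maximum degree $\Delta$, then $\Phi$ is within a factor $\Delta$ of its expansion.

### B. Assumptions

*Assumption 1: ($(k,r,s)$-robustness) The PSes can be partitioned into connected groups of size at most $s$ such that the graph $\mathcal G'$ obtained by contracting the groups has a $k$-connected spanning subgraph of maximum degree at most $rk$.*

The degree of $\mathcal G$ itself is unrestricted. A $k$-regular $k$-connected overlay has $r=s=1$. Throughout this paper, "regular $k$-connected" refers to this case, in which the degree equals the connectivity.

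The next assumption is used only in Theorem 3.

*Assumption 2: (Losses and gradients) Each $f_j$ is $L$-smooth and $\mu$-strongly convex. Given the past, the clients' stochastic gradients are independent and unbiased, with variances at most $\sigma_j^2$. Their second moments along the trajectory are at most $G^2$. All clients start from the same point.*

### C. Convergence Rates

***Theorem 1:*** *There is an absolute constant $C$ with the following property. If Assumption 1 holds with $k\ge C\log M$, then*
$$\frac1{4\Phi}\le\tau_{\rm dyn}\le\tau_{\rm st}\le\frac{(rs\log M)^C}{\Phi}.\tag{1}$$
*The upper bound is achieved by a matrix in which each PS communicates with $O(r\log M+s)$ neighbors. The lower bound holds on every connected overlay.*

***Theorem 2:*** *Suppose that Assumption 1 holds with $s=1$ and $k\ge C\log^5M$, and that the spanning subgraph is given. A randomized polynomial-time algorithm finds, with high probability, a mixing matrix with $\tau(W)\le(r\log M)^C/\Phi$.*

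***Theorem 3:*** *Let Assumption 2 hold, and run P-FedAvg with a matrix of consensus time $\tau$. Set $\eta_t=\frac4{\mu(a+t)}$ with $a=\max\{4L/\mu,2\tau E\}$, and $\sigma^2=\sum_jq_j^2\sigma_j^2$. The weighted average $\bar{\mathbf x}_T$ of the client models after $T$ iterations satisfies*
$$\mathbb E\|\bar{\mathbf x}_T-\mathbf x^*\|^2\le\frac{16\sigma^2}{\mu^2T}+\frac{1024L^2G^2E^2\tau^2}{\mu^4T^2}+\frac{a^4}{T^4}\|\bar{\mathbf x}_0-\mathbf x^*\|^2.\tag{2}$$

When $r$ and $s$ are polylogarithmic, these results have the following consequences.

- Conductance determines the fastest static consensus time up to polylogarithmic factors. For symmetric matrices, Cheeger's inequality leaves the whole range from $1/\Phi$ to $1/\Phi^2$.
- Dynamic topologies gain at most a polylogarithmic factor in consensus time.
- The topology factor $\tau^2$ in (2) becomes $\tilde O(\Phi^{-2})$. With the best symmetric weights it can be $\tilde\Omega(\Phi^{-4})$, as Sec. VI shows.

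Tildes hide powers of $\log M$. In the proofs, $a\lesssim b$ means $a\le(rs\log M)^{O(1)}b$, and $a\approx b$ means $a\lesssim b\lesssim a$. Let $n$ be the number of nodes of $\mathcal G'$. Since $M\ge n>k\ge C\log M$, both $n$ and $M$ may be assumed large.

We use two published results.

*Fact 1: (Sampling [19]) Consider a $k$-connected graph on $n$ nodes. Keeping each edge independently with probability $p\ge C(\log n)/k$ leaves a $ckp$-connected graph. Keeping each node independently with probability $p\ge C\sqrt{(\log n)/k}$ leaves a connected induced subgraph. Each statement holds with probability at least $1-n^{-2}$.*

*Fact 2: (Strong path-of-sets systems [17]) Let $w,\ell\ge3$. A graph with at most $M$ nodes and treewidth at least $w(\ell\log M)^C$ contains disjoint node sets $S_1,\dots,S_\ell$, and disjoint $w$-element sets $A_j,B_j\subseteq S_j$, with the following properties.*

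- *For each $j<\ell$, there are $w$ paths from $B_j$ to $A_{j+1}$. All these paths are node-disjoint and have no inner node in any $S_i$.*
- *Inside $S_j$, any subset of $A_j$ can be joined by node-disjoint paths to any equally large subset of $B_j$. The same holds for any two disjoint, equally large subsets of $A_j$.*

### D. Proof of Theorem 1

#### 1) The Lower Bound

Let $\Pi=W_t\cdots W_1$ satisfy $\|\Pi-J\|_2\le1/2$, and let $|S|\le M/2$. Then
$$\Pi(S,S^c)=\langle\mathbf 1_S,(I-\Pi)\mathbf 1_S\rangle\ge\tfrac12|S|(1-|S|/M)\ge|S|/4.$$
Every doubly stochastic $W$ is an $\ell_1$ contraction and satisfies $\|W\mathbf 1_S-\mathbf 1_S\|_1=2W(S,S^c)$. Telescoping gives $\Pi(S,S^c)\le\sum_uW_u(S,S^c)$. Hence the symmetric matrix $\frac1{2t}\sum_u(W_u+W_u^T)$ shows that $\Phi\ge1/(4t)$.

#### 2) Splitting the Overlay into Layers

*Lemma 1: (A tree and a sample preserve cuts) Let $\mathcal T$ be a spanning tree on $n$ nodes, and let $Q$ be symmetric and nonnegative with row sums at most $1$. Independently select each node with probability at least $p$ and each pair $uv$ with probability at least $Q_{uv}$. With probability at least $1-n^{-2}$, every node set $U$ is left by at least*
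$$p^2Q(U,U^c)/(200\log n)$$
*edges of $\mathcal T$, or by at least that many selected pairs with both ends selected.*

*Proof:* Suppose $j\ge1$ tree edges leave $U$, and put $a=Q(U,U^c)$. We may assume $p^2a\ge200j\log n$.

Expose the nodes of $U$, then the nodes of $U^c$, then the pairs. At each stage the surviving crossing weight is a sum of independent variables in $[0,1]$. By Chernoff's bound, it is successively at least $pa/2$, $p^2a/4$ and $p^2a/8$, except with total probability $3e^{-p^2a/32}\le3n^{-6j}$. At most $2n^j$ sets are left by exactly $j$ tree edges. A union bound completes the proof. ∎

*Lemma 2: (Disjoint layers) Let $q=O(\log^2M)$ and $k\ge Cq^2\log M$. Then $\mathcal G'$ has a spanning subgraph $\mathcal H$ of maximum degree $D=O(rq^2\log M)$ and expansion $\gtrsim\Phi$. Its nodes can be partitioned into layers $C_1,\dots,C_q$ such that:*

*(a) every node has a neighbor in every layer;*

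*(b) every $S\subseteq C_i$ has an extension $U$ with $U\cap C_i=S$ and $|\partial_{\mathcal H}U|\lesssim|\partial_{\mathcal H[C_i]}S|$.*

*Proof:* Sample the edges of the subgraph in Assumption 1 with probability $Cq^2(\log M)/k$. By Fact 1 and Chernoff's bound, we obtain a $cCq^2\log M$-connected graph of degree $O(rq^2\log M)$.

Take a matrix attaining $\Phi$, sum its entries over pairs of groups, and divide by $s$. The resulting matrix $Q$ has row sums at most $1$, and $Q(U,U^c)\ge\Phi|U|/s$ for $|U|\le n/2$. Add each edge $uv$ of $\mathcal G'$ with probability $Q_{uv}$. With high probability, this increases degrees by $O(\log M)$. By Lemma 1 with $p=1$, the resulting graph $\mathcal H$ has expansion $\gtrsim\Phi$.

Give each node one of $2q$ colors uniformly at random, and form each layer from two color classes. With high probability every color class is connected, by Fact 1, and contains a neighbor of every node. This proves (a).

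Fix $i$ and condition on one color class $C_i'\subseteq C_i$. Take a spanning tree of $\mathcal H[C_i']$ and attach every other node to it as a leaf. Each other node lies in $C_i$ independently with probability at least $1/(2q)$. Apply Lemma 1 to this tree, selecting the nodes of $C_i$ and all edges of $\mathcal H$. Take $Q$ to be the adjacency matrix of $\mathcal H$ divided by $D$.

Given $S\subseteq C_i$, let $U$ consist of $S$ and the leaves outside $C_i$ whose parents lie in $S$. Every tree edge leaving $U$ has both ends in $C_i$. Either alternative of Lemma 1 therefore gives (b). ∎

Let $h$ be the minimum of $1$ and the expansion of $\mathcal H$. Then $h\gtrsim\Phi$ and $hn\ge2$. Property (b) implies that every layer has expansion $\gtrsim h$.

By the max-flow min-cut theorem, a supply vector $b$ of sum zero can be routed with edge congestion $\kappa$ exactly when $|b(U)|\le\kappa|\partial U|$ for all $U$. Thus (b) also gives the following.

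> **Rerouting property.** A flow of congestion $\kappa$ in $\mathcal H$ whose sources and sinks lie in $C_i$ can be replaced by a flow inside $C_i$ with the same supplies and congestion $\lesssim\kappa$.

For Theorem 1 we take $q=5$.

#### 3) Building the Core

A set $A$ is *well-linked* if $|\partial U|\ge\min\{|A\cap U|,|A\setminus U|\}$ for every $U$. The sets $A_j$ of Fact 2 are well-linked, but they might lie behind a small cut that separates them from most PSes. The next lemma prevents this.

*Lemma 3: (Anchoring) Let $\Gamma$ have $N$ nodes, maximum degree at most $D$, and expansion at least $h_1\in(0,1]$. It has a spanning subgraph $\Gamma'$ of treewidth at least $\lfloor h_1N/8\rfloor/(4D)-1$ such that every well-linked set $A$ of $\Gamma'$ satisfies*
$$|A\cap S|\le8|\partial_\Gamma S|\quad\text{whenever }|S|\le N/2.\tag{3}$$

*Proof:* Choose a maximal set $Y$ with $|Y\cap S|\le|\partial_\Gamma S|$ for all $|S|\le N/4$. Call such a set $S$ tight if equality holds. Every node outside $Y$ lies in a tight set.

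Suppose $|Y|<h_1N/8$. By expansion, every tight set then has fewer than $N/8$ nodes. Submodularity shows that a union of two tight sets is tight. So one tight set contains all nodes outside $Y$, which is impossible. We may therefore shrink $Y$ to size $\lfloor h_1N/8\rfloor$. Now
$$|Y\cap S|\le|\partial_\Gamma S|\quad\text{for all }|S|\le N/2,\tag{4}$$
so $Y$ is well-linked.

Let $\Gamma'$ be an edge-minimal spanning subgraph in which $Y$ is well-linked, and write $\partial'$ for its boundary. If its treewidth is $t$, removing some set of at most $t+1$ nodes leaves at most $|Y|/2$ nodes of $Y$ in each component. For $|Y|\ge2$, some union of components and removed nodes contains between a quarter and three quarters of $Y$. Its boundary has at most $D(t+1)$ edges. This proves the treewidth bound.

Put $\rho(S)=|\partial'S|+|Y\cap S|$. We claim that every $S$ with $|S|\ge2$ splits into two nonempty parts on which $\rho$ is at most $\rho(S)$. If $S$ spans no edge of $\Gamma'$, any split works. Otherwise take an edge inside $S$. By minimality, it crosses a cut $U$ with
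$$|\partial'U|=y(U):=\min\{|Y\cap U|,|Y\setminus U|\}.$$
Submodularity gives
$$|\partial'(S\cap U)|\le|\partial'S|+y(U)-y(S\cup U)\le|\partial'S|+|Y\cap(S\setminus U)|.$$
Hence $\rho(S\cap U)\le\rho(S)$. The same argument applies to $U^c$, which proves the claim.

Let $a=|A\cap S|$. Inequality (3) is clear for $a\le1$. Otherwise split $S$ repeatedly, keeping the part with more nodes of $A$, until at most $a/2$ of them remain. The final set $S'$ has more than $a/4$ of them. Well-linkedness and (4) give
$$a/4<|\partial'S'|\le\rho(S)\le2|\partial_\Gamma S|.\qquad∎$$

We also need a simple observation about expansion.

> **Tree replacement.** Suppose a graph has expansion $\gtrsim1$ and degrees $\lesssim1$. Replacing each node by a tree of size $\lesssim1$ preserves expansion $\gtrsim1$.

Indeed, a cut with $b$ edges splits at most $b$ trees. Moving these trees to one side changes $\lesssim b$ nodes and edges. It gives a cut of the original graph, whose smaller side has $\lesssim b$ nodes.

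*Lemma 4: (The core) The graph $\mathcal H[C_1\cup C_2]$ contains a subdivision $X$ of a graph $X_0$ with maximum degree at most $3$ and expansion $\gtrsim1$. Call the nodes of $X_0$ hubs and its subdivided edges links. Every link has length $\lesssim1/h$, and the set $Z$ of hubs satisfies*
$$|Z|\approx hn,\qquad|Z\cap U|\lesssim|\partial_{\mathcal H}U|\quad\text{for }|U|\le n/2.\tag{5}$$

*Proof:* If $hn\le(rs\log M)^{C'}$, take $X$ to be one edge in $C_1$. Assume otherwise, with $C'$ large enough that all widths below exceed $100$.

Put $m=\lceil16\log M\rceil$. Since $|C_1|\ge n/D$, Lemma 3 applied to $\mathcal H[C_1]$ gives a subgraph $\Gamma'$ of treewidth $\gtrsim hn$. By Fact 2, it contains a path-of-sets system of length $2m$ and width $w_0\approx hn$.

*Step 1: Connectors.* For each $j\le m$, the system joins $A_j$ to $A_{j+m}$ by $w_0$ disjoint paths. Together these form a flow of congestion at most $m$. Move every source and sink to a neighbor in $C_2$, reroute inside $C_2$, and reattach the original ends. We obtain a flow from $\bigcup_{j\le m}A_j$ to $\bigcup_{j>m}A_j$ through $C_2$, with node loads at most some $\kappa\lesssim1$.

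Scale this flow by $w_1/w_0$, where $w_1=\lfloor w_0/\kappa\rfloor$. By flow integrality, there are node-disjoint paths through $C_2$ such that exactly $w_1$ start in each $A_j$ with $j\le m$, and exactly $w_1$ end in each $A_j$ with $j>m$.

The $m\times m$ matrix counting these paths is $w_1$ times a convex combination of at most $m^2$ permutation matrices. Put $w=\lfloor w_1/(2m^2)\rfloor\approx hn$. There is thus a bijection $\pi:\{1,\dots,m\}\to\{m+1,\dots,2m\}$ with at least $2w$ paths from $A_j$ to $A_{\pi(j)}$ for each $j$. Keep exactly $2w$ of them for each $j$. Call them *connectors*, and let $A_j'\subseteq A_j$ be their starting nodes.

*Step 2: Lanes.* For $j<m$, join $A_j'$ inside $S_j$ to those nodes of $B_j$ whose paths lead to $A'_{j+1}$. This gives $2w$ disjoint paths, called *lanes*, each containing one node of every $A_j'$. A lane and its $m$ connectors form a tree, and these trees are disjoint. Keep the $w$ smallest trees, each of which has at most $n/w$ nodes.

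*Step 3: Rungs.* We build a multigraph on the $w$ lanes by the entropy strategy of [15]. It starts with no edges. In round $j$, look for a set $\mathcal A$ of lanes with $w/4\le|\mathcal A|\le w/2$ that is left by fewer than $w/1000$ edges. Stop if there is none.

Otherwise choose an equally large set $\mathcal B$ of other lanes. Inside $S_{\pi(j)}$, join the connector ends of $\mathcal A$ to those of $\mathcal B$ by disjoint paths. Keep the shorter half, rounded up. This leaves at least $w/8$ paths with at most $8n/w$ nodes each. Each kept path, with its two connectors, is a *rung* between two lanes. Add the corresponding matching to the multigraph.

To bound the number of rounds, maintain a doubly stochastic $w\times w$ matrix $\Pi$, initially $I$. For each new rung, replace the rows of its two lanes by their average. Only a rung crossing $\mathcal A$ changes $\Pi(\mathcal A,\mathcal A^c)$, and it does so by at most $1/2$. Before the round, therefore,
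$$\Pi(\mathcal A,\mathcal A^c)=\Pi(\mathcal A^c,\mathcal A)\le w/2000.$$
At most $w/100$ rows put mass above $1/10$ on the opposite side. So at least $w/10$ of the new pairs have rows at $\ell_1$ distance at least $1.6$. By Pinsker's inequality, averaging such a pair increases the total row entropy by at least $0.64$. No averaging decreases it.

Each round thus gains more than $w/16$, while the total entropy is at most $w\log w$. The process stops after fewer than $m$ rounds.

*Step 4: Pruning.* Repeatedly delete a set $\mathcal U$ of at most half the remaining lanes that has fewer than $|\mathcal U|/1000$ edges to the other remaining lanes. Suppose the number of deleted lanes reaches $w/4$. At the first such moment it is at most $5w/8$, and fewer than $w/1000$ edges leave the deleted set. This contradicts the stopping rule. At least $3w/4$ lanes therefore remain, and their multigraph has expansion at least $1/1000$.

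Let $X$ consist of these lanes and the rungs between them. Its hubs are the $m$ connector starting nodes on each lane. Each hub meets at most one rung, and the rungs are disjoint. Thus $X_0$ has degree at most $3$, and its expansion is $\gtrsim1$ by tree replacement. All links have length $O(n/w)\lesssim1/h$, and $|Z|\approx hn$.

Finally, let $|U|\le n/2$. If $U$ contains at most half of $C_1$, applying (3) to each $A_j$ gives $|Z\cap U|\le8m|\partial_{\mathcal H}U|$. Otherwise $|\partial_{\mathcal H}U|\ge h|U|\gtrsim hn\gtrsim|Z|$. ∎

#### 4) From Circulations to Consensus

For a doubly stochastic $W$ and a complex vector $g$, put
$$\mathcal E(g)=\operatorname{Re}\langle g,(I-W)g\rangle=\tfrac12\sum_{u,v}W_{uv}|g_u-g_v|^2.$$
If all diagonal entries are at least $1/2$, then $2W-I$ is a contraction. Expanding $\|(2W-I)g\|^2\le\|g\|^2$ gives
$$\mathcal E(g)\le\|g\|^2-\|Wg\|^2.\tag{6}$$
The *reversed chain* has transition matrix $W^T$.

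Let $F$ be a circulation on $\mathcal G'$ whose throughput $t_p$ at every group $p$ lies in $(0,1/(8s^2)]$. Define a matrix $W_F$ on $\mathcal G$ as follows.

1. Put the flow of each arc on one overlay edge between the two groups.
2. In each group $p$, choose a spanning tree and add the tree flow that restores conservation. It is at most $t_p$ on each edge.
3. Add weight $4st_p$ in both directions on each tree edge, and fill the diagonal to make the row sums $1$.

Then $W_F$ is a mixing matrix, and $1-(W_F)_{vv}\le4s^2t_p\le1/2$ for $v\in p$.

*Lemma 5: (Leaving a region) The following hold for $W_F$ and for its reversal, from every starting PS.*

*(a) Let $U$ be a union of groups. Suppose each of them is joined to the outside of $U$ by an arc, in either direction, with flow at least $\beta$. Then the expected exit time from $U$ is $\lesssim1/\beta$.*

*(b) From a group $p$, a given exit arc $e$ is taken with probability at least $F(e)/(2t_p)$.*

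*Proof:* (a) Let $g$ be supported on $U$. In each group, let $v_0$ be the end of the specified arc, and let $\Sigma$ be the sum of squared differences of $g$ over the tree edges. The group contributes at least $\frac\beta2|g_{v_0}|^2+4s\beta\Sigma$ to $\mathcal E(g)$. Each of its PSes satisfies $|g_v|^2\le2|g_{v_0}|^2+2s\Sigma$. Hence $\|g\|^2\le4s\mathcal E(g)/\beta$.

By (6), the restriction $P$ of $W_F$ to $U$ has $\|P\|_2^2\le1-\beta/(4s)$. Either chain stays in $U$ for $t$ steps with probability at most $\min\{1,\sqrt M\|P\|_2^t\}$. Sum over $t$.

(b) Let $P$ now be the restriction to $p$. Let $u_v$ be the probability of exiting by $e$ from $v\in p$, and extend $u$ by zero. On $p$ we have $(I-P)u=F(e)\delta$, where $\delta$ indicates the tail of $e$.

Summing the coordinates shows that the inflow-weighted mean of $u$ is $F(e)/t_p$. Thus $\max u\ge F(e)/t_p$. Taking the inner product with $u$ gives, with extrema over $p$,
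$$4t_p(\max u-\min u)^2\le\mathcal E(u)\le F(e)\max u\le t_p(\max u)^2.$$
So $\min u\ge\frac12\max u$. The reversal is treated in the same way. ∎

The *trace* of a chain on a set records its successive visits to that set.

*Lemma 6: (Consensus criterion) Let $W$ be doubly stochastic with diagonal at least $1/2$. Let $R,Z$ be sets of PSes, and let $T_0\ge1$, $\varphi,\theta\ge1/T_0$ and $0<\gamma\le\theta$. Suppose that:*

*(a) the chain and its reversal hit each of $R$ and $Z$ in expected time at most $T_0$ from every state;*

*(b) $1-W_{vv}\le\varphi$ on $R$, and $1-W_{vv}\le\theta$ on $Z$;*

*(c) the trace $K$ on $Z$ satisfies $\operatorname{Re}\langle g,(I-K)g\rangle\ge\gamma\|g\|^2$ for all $g\perp\mathbf 1$.*

*Then $\tau(W)=O\big((\varphi T_0)^2(\theta/\gamma)^2T_0\big)$.*

*Proof:* Let $N=Z^c$, $P=W_{NN}$ and $H=\sum_{t\ge0}P^t$. By (a), all row and column sums of $H$ are at most $T_0$. The matrix $HW_{NZ}$ has row sums $1$ and column sums at most $\theta T_0$. The same holds for the transpose of $W_{ZN}H$. The Schur test gives
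$$\|H\|_2\le T_0,\qquad\|HW_{NZ}\|_2,\ \|W_{ZN}H\|_2\le\sqrt{\theta T_0}.$$

Let $|\lambda|=1$ and $e=(W-\lambda)g$. Then $g_N=(\lambda-P)^{-1}(W_{NZ}g_Z-e_N)$, and $H$ dominates $(\lambda-P)^{-1}$ entrywise in modulus. Hence
$$\|g\|\le2\sqrt{\theta T_0}\,\|g_Z\|+T_0\|e\|.\tag{7}$$
The same inequality holds with $R,\varphi$ in place of $Z,\theta$.

*Step 1: The case $\lambda=1$.* The trace is the doubly stochastic matrix $K=W_{ZZ}+W_{ZN}HW_{NZ}$, and
$$(K-I)g_Z=e_Z+W_{ZN}He_N.$$
Let $\bar g$ be the mean of $g$ on $Z$. By (c), $\gamma\|g_Z-\bar g\mathbf 1\|\le2\sqrt{\theta T_0}\|e\|$. Applying (7) to $g-\bar g\mathbf 1$ gives, for $g\perp\mathbf 1$,
$$\|g\|\le\|g-\bar g\mathbf 1\|\le5(\theta/\gamma)T_0\|(W-I)g\|.\tag{8}$$

*Step 2: General $\lambda$.* Let $g\perp\mathbf 1$ be a unit vector, and suppose $\varepsilon=\|(W-\lambda)g\|\le1/(2T_0)$. Inequality (7) for $R$ gives $\|g_R\|\ge1/(4\sqrt{\varphi T_0})$. By (6), $\mathcal E(g)\le2\varepsilon$. By (b) and the Cauchy–Schwarz inequality,
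$$\|(Wg-g)_R\|^2\le2\varphi\,\mathcal E(g)\le4\varphi\varepsilon.$$
Thus $|1-\lambda|\,\|g_R\|\le\varepsilon+2\sqrt{\varphi\varepsilon}\le3\sqrt{\varphi\varepsilon}$, and
$$\|(W-I)g\|\le\varepsilon+|1-\lambda|\le13\varphi\sqrt{T_0\varepsilon}.$$
Combining this with (8) yields
$$\varepsilon\ge\varepsilon_0:=\frac{\gamma^2}{65^2\theta^2\varphi^2T_0^3}.$$
Since $\varepsilon_0\le1/(2T_0)$, we conclude that $\|(W-\lambda)g\|\ge\varepsilon_0\|g\|$ for all $g\perp\mathbf 1$ and all $|\lambda|=1$.

*Step 3: Decay.* We follow [21]. For an integer $\ell\ge1$, let $\chi_t=\max\{0,\min\{t,2\ell-t\}\}$. Then
$$(W-\lambda)\sum_t\chi_t\lambda^{-t}W^tg=\sum_t(\chi_{t-1}-\chi_t)\lambda^{1-t}W^tg.$$
Apply Step 2 and integrate the squared norms over the unit circle. Since $\|W^tg\|$ is nonincreasing,
$$\varepsilon_0^2\,\tfrac23\ell^3\,\|W^{2\ell}g\|^2\le\varepsilon_0^2\sum_t\chi_t^2\|W^tg\|^2\le2\ell\|g\|^2.$$
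Taking $\ell=\lceil4/\varepsilon_0\rceil$ proves the lemma. ∎

#### 5) Assembling the Matrix

Take the core $X$ of Lemma 4 and orient each link arbitrarily. Let $d^+(z)$ and $d^-(z)$ count the links leaving and entering hub $z$. The set $R$ of reservoirs consists of all nodes outside $X$, $C_3$ and $C_4$. It contains $C_5$, so $|R|\ge n/D$.

For a parameter $\alpha>0$, put
$$\phi=\alpha\cdot\frac{\text{number of links}}{|R|}\approx\alpha h.$$
Define $F$ as follows.

1. Every link carries flow $\alpha$.
2. Every reservoir sends $\phi$, split equally among its neighbors in $C_3$. Every hub $z$ receives $\alpha d^+(z)$ from one neighbor in $C_3$. A flow inside $C_3$ balances these amounts.
3. Every hub $z$ sends $\alpha d^-(z)$ to one neighbor in $C_4$. Every reservoir receives $\phi$, split equally among its neighbors in $C_4$. A flow inside $C_4$ balances these amounts.

We first bound the balancing flows. The vector $b=\phi\mathbf 1_R-\alpha d^+$ has sum zero. For $|U|\le n/2$, expansion and (5) give
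$$|b(U)|\le\phi|U|+3\alpha|Z\cap U|\lesssim\alpha|\partial_{\mathcal H}U|.$$
So $b$ can be routed in $\mathcal H$ with congestion $\lesssim\alpha$. Moving its sources and sinks to the specified neighbors adds congestion $\lesssim\alpha$. The rerouting property then gives a flow inside $C_3$ with congestion $\lesssim\alpha$. The same argument applies to $C_4$.

Flow is conserved at every node, and every throughput is positive and $\lesssim\alpha$. Choose $\alpha\approx1$ small enough that all throughputs are at most $1/(8s^2)$, and let $W=W_F$. Each PS has at most $D+s$ neighbors. We apply Lemma 6 to the PSes in reservoir groups and the PSes in hub groups.

*Hitting times.* Every node of $C_3$ or $C_4$ has a reservoir neighbor, joined to it by an arc of flow at least $\phi/D$. By Lemma 5(a), the expected exit time from either layer, or from one reservoir, is $\lesssim1/h$. Each group of the core is left in expected time $\lesssim1$. Links are one-way, so each is traversed in expected time $\lesssim1/h$.

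The chain moves from $C_4$ to a reservoir, from a reservoir to $C_3$, and from $C_3$ to a hub. From a hub it enters a link or $C_4$. After arriving along a link, it enters $C_4$ with probability at least $1/6$, by Lemma 5(b). Both target sets are therefore reached after $O(1)$ such stages in expectation. The reversed chain has the same form, with $C_3$ and $C_4$ exchanged. Condition (a) holds with some $T_0\approx1/h$, which we take to be at least $1/\phi$.

*Throughputs.* Condition (b) holds with $\varphi=4s^2\phi$ and $\theta=1$. In particular, $\varphi T_0\lesssim1$.

*The trace.* Each link gives a transition of $K$ with probability at least $\alpha$, and so does each tree edge in a hub group. These transitions form a graph of degree $\lesssim1$. Its expansion is $\gtrsim1$ by tree replacement. Cheeger's inequality gives (c) with $\gamma\gtrsim1$.

Lemma 6 now yields $\tau(W)\lesssim1/h\lesssim1/\Phi$, which completes the proof of Theorem 1. ∎

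### E. Proof of Theorem 2

Here $s=1$. Solve the linear program that maximizes a uniform all-pairs concurrent flow, with edge capacities given by a variable symmetric mixing matrix $Q$. The uniform max-flow min-cut gap is $O(\log M)$ [22]. So the solution has certified conductance $\Omega(\Phi/\log M)$.

Run the sampling in Lemma 2 with this $Q$ and $q=2m+1$, where $m=\lceil C\log^2M\rceil$. Let $h\gtrsim\Phi$ be the resulting lower bound on expansion. One layer serves as the reservoir set $R$. We repeat the coloring until $|R|$ is even, which happens with probability at least $1/2$ per trial.

In round $j$, we choose a bisection $(A,B)$ of $R$ and two unused layers. In the first layer, each node of $A$ sends $\phi$ and each node of $B$ receives $\phi$, split equally among its neighbors in that layer. In the second layer the roles are exchanged. Each layer has expansion $\gtrsim h$. Hence, for a suitable $\phi\approx h$, maximum-flow computations balance these amounts with all throughputs at most $1/8$.

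Every node of either layer is joined to $R$ by an arc of flow at least $\phi/D$. By Lemma 5(a), the final chain and its reversal hit $R$ in expected time $\lesssim1/h$.

Let $N_j(x,y)$ be the probability that the chain, entering the first layer from $x\in A$, exits at $y\in B$. It is computed from a linear system. By flow conservation, all row and column sums of $N_j$ are $1$. Define
$$P_j=\frac12\begin{pmatrix}I&N_j\\N_j^T&I\end{pmatrix},\qquad0\preceq P_j\preceq I.$$

We choose the bisections as in [14]. Let $p_x$ be the rows of $P_{j-1}\cdots P_1-\mathbf 1\mathbf 1^T/|R|$, and let $\Psi=\sum_x\|p_x\|^2$. Draw a standard Gaussian vector $\xi$, and split $R$ at a median of the numbers $u_x=\langle p_x,\xi\rangle$. By convexity, the round decreases $\Psi$ by at least
$$\tfrac12\sum_{x\in A,y\in B}N_j(x,y)\|p_x-p_y\|^2.$$
Since $\sum_xu_x=0$ and the split is at a median,
$$\sum_{x\in A,y\in B}N_j(x,y)(u_x-u_y)^2\ge\|u\|^2.$$

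With probability bounded below by a constant, $\|u\|^2\ge\Psi/2$ and $(u_x-u_y)^2\le C\log M\,\|p_x-p_y\|^2$ for all pairs. This follows from the Paley–Zygmund inequality and Gaussian tails. Such a round multiplies $\Psi$ by at most $1-c/\log M$. After $m$ rounds, $\Psi\le1/4$ with high probability.

For $g\perp\mathbf 1$ on $R$, telescoping now gives
$$\tfrac14\|g\|^2\le\Big(\sum_j\|(I-P_j)g\|\Big)^2\le m\sum_j\langle g,(I-P_j)g\rangle.$$
The trace on $R$ dominates $\phi\sum_jN_j$ entrywise, so condition (c) of Lemma 6 holds with $\gamma=\phi/(4m)$. Apply that lemma with $Z=R$, $\varphi=\theta=m\phi$ and $T_0\approx1/h$. It gives $\tau(W)\lesssim1/\Phi$. ∎

### F. Proof of Theorem 3

Let $\Xi_t=\mathbb E\sum_jq_j\|\mathbf x_j(t)-\bar{\mathbf x}_t\|^2$. Aggregation and mixing preserve the weighted mean and do not increase the weighted norm. Their product over any $\tau E$ consecutive iterations halves the norm of mean-zero vectors. Since $\eta_{t-i}\le\eta_t(1+i/a)$, Minkowski's inequality gives
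$$\sqrt{\Xi_t}\le\eta_tG\sum_{i\ge1}(1+i/a)\,2^{-\lfloor i/(\tau E)\rfloor}\le4\eta_tG\tau E.$$

The mean takes a gradient step on $f$ with two errors: a bias of second moment at most $L^2\Xi_t$, and centered noise of variance at most $\sigma^2$. The exact step contracts by $1-\mu\eta_t$, because $\eta_t\le1/L$. Thus $\delta_t=\mathbb E\|\bar{\mathbf x}_t-\mathbf x^*\|^2$ satisfies
$$\delta_{t+1}\le(1-\mu\eta_t)\delta_t+\eta_t^2\sigma^2+\frac{\eta_tL^2}\mu\Xi_t\le\Big(1-\frac4u\Big)\delta_t+\frac A{u^2}+\frac B{u^3},$$
where $u=a+t$, $A=16\sigma^2/\mu^2$ and $B=1024L^2G^2E^2\tau^2/\mu^4$. Induction gives $\delta_t\le A/u+B/u^2+a^4\delta_0/u^4$, which implies (2). ∎

## V. Communication Cost Analysis

A dynamic schedule can also save time by contacting few neighbors in each round. Consider the homogeneous node-capacitated model of [1]. A round in which the busiest PS contacts $d$ neighbors takes time $t_0+dt_1$. Here $t_0$ covers the work with clients, and $t_1$ is the time to transmit one model.

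*Corollary 1: Under the hypotheses of Theorem 1, one static matrix halves the worst-case disagreement within $(rs\log M)^{O(1)}$ times the wall-clock time of any schedule.*

*Proof:* Apply the lower bound after deleting the rounds without communication. Every schedule needs time at least $(t_0+t_1)/(4\Phi)$. A round of the static matrix takes time $O(r\log M+s)(t_0+t_1)$, and (1) bounds the number of rounds. ∎

## VI. Impacts of PS Overlay Topology

### A. Robust Overlays of Bounded Degree

Assumption 1 does not force large degrees, because connectivity is measured between groups.

*Corollary 2: Let $\mathcal G$ contain, as a spanning subgraph, a Cartesian product of three connected graphs of maximum degree at most $\Delta$. Suppose two factors have at least $C\log M$ nodes each and the third has at least two. Then $\tau_{\rm st}\le(\Delta\log M)^{O(1)}/\Phi$.*

*Proof:* Let $k=\lceil C\log M\rceil$. By cutting spanning trees, partition each of the first two factors into connected blocks with between $k$ and $(\Delta+1)k$ nodes. Properly color a spanning tree of the third factor with colors even and odd. For blocks $B_1,B_2$ of the first two factors, use the groups $B_1\times\{y\}\times\{z\}$ when $z$ is even, and $\{x\}\times B_2\times\{z\}$ when $z$ is odd.

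Over a fixed pair $(B_1,B_2)$, the groups at two tree-adjacent values of $z$ form a complete bipartite graph with both sides of size at least $k$. If one block is replaced by an adjacent block, the two families of groups are joined by a matching of size at least $k$. Deleting fewer than $k$ groups therefore leaves a connected graph. Assumption 1 holds with $s\le(\Delta+1)k$ and $r=O(\Delta^2)$. ∎

### B. Case Study

Table I illustrates the results. The wide ring joins each PS to its $\Theta(\log M)$ nearest PSes on a cycle, with a sufficiently large constant. Its connectivity equals its degree. The stacked torus consists of two square 2d-tori with corresponding PSes joined. It and the cubic 3d-torus satisfy Corollary 2.

**TABLE I. Optimal consensus times**

| Overlay | Degree | $1/\Phi$ | Symmetric static | Static | Dynamic |
|---|---|---|---|---|---|
| Wide ring | $\Theta(\log M)$ | $\tilde\Theta(M)$ | $\tilde\Theta(M^2)$ | $\tilde\Theta(M)$ | $\tilde\Theta(M)$ |
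| Stacked torus | 5 | $\Theta(M^{1/2})$ | $\Theta(M)$ | $\tilde\Theta(M^{1/2})$ | $\tilde\Theta(M^{1/2})$ |
| 3d-torus | 6 | $\Theta(M^{1/3})$ | $\Theta(M^{2/3})$ | $\tilde\Theta(M^{1/3})$ | $\tilde\Theta(M^{1/3})$ |

The values of $\Phi$ follow from the standard isoperimetric bounds. The symmetric lower bounds follow by testing the slowest cosine along one cyclic coordinate, and Cheeger's inequality matches them. In all three cases, asymmetry gives a quadratic speed-up, up to logarithms, over the optimum of the semidefinite program.

Some robustness assumption is necessary. On a path, every mixing matrix is symmetric, so $\tau_{\rm st}=\Theta(M^2)$. By [23], the swaps of a sorting network given by a reduced word can be assigned probabilities that produce a uniform permutation. The expected swap matrices of the odd–even network, which has depth $M$, then give $\tau_{\rm dyn}=O(M)$.

## VII. Conclusion

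On $(k,r,s)$-robust overlays with $k\ge C\log M$, the best static and the best dynamic consensus times both equal $1/\Phi$ up to $(rs\log M)^{O(1)}$. Redundant paths, usually provided for fault tolerance, therefore also let P-FedAvg nearly match any nonnegative doubly stochastic schedule with one fixed set of weights.

The guarantees are asymptotic. The exponent of the loss is large and has not been optimized, and we make no empirical claim. Theorem 1 does not cover the plain ring, tree or 2d-torus. We leave open whether a sufficiently large constant connectivity suffices for all bounded-degree overlays, and whether the polynomial-time construction extends to the full range of Theorem 1.
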